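\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}^\star}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bmm}{{\bf m}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}

\begin{document}

\title{When Are Degree Correlations Good or Bad in Interdependent
Security? Global Criteria Under Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study La's population game of interdependent security, in which
a mixing vector distributes risk among agents of different degrees
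and security is measured by the average risk exposure (ARE). La's
main theorem states that, near a neutral graph, shifting exposure
toward larger degrees raises the equilibrium ARE. We replace it with
a global and exact result. If the infection probability at the
optimal investment is convex in the risk over the range concerned,
then every such shift from a given mixing vector, of any size,
weakly raises the ARE if and only if certain marginal responses at
that vector are nonincreasing in the degree. The criterion also
shows that the local theorem needs an additional hypothesis when
there are direct attacks.

We then derive the mixing vector from the joint degree distribution.
On the line joining neutral and perfectly assortative mixing, we
prove that the ARE is monotone in the assortativity coefficient over
all of $[0,1]$, under shape conditions on the security measures. It
is nondecreasing for ineffective measures and nonincreasing for
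effective ones. For power laws, the conditions reduce to an explicit
lower bound on the neutral ARE. Under related conditions, we compare
larger classes of degree correlations with neutral mixing.
\end{abstract}

\begin{IEEEkeywords}
Assortativity, comparative statics, interdependent security,
population game.
\end{IEEEkeywords}

\section{Introduction}

An organization that protects its own systems also protects those
connected to it. This coupling, known as {\em interdependent
security} (IDS)~\cite{KH}, makes the security of a network depend on
who is connected to whom. One basic feature of that pattern is the
correlation between the degrees of neighbors. Social networks tend
to be assortative, and technological networks
disassortative~\cite{Newman}.

La~\cite{La} examined how such correlations affect agents that
choose their own security investments. In his model, a {\em mixing
vector} specifies how much risk an agent of each degree sees from a
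neighbor, relative to the {\em average risk exposure} (ARE). His
main theorem says that moving exposure from smaller to larger
degrees raises the equilibrium ARE. It covers only an unspecified
neighborhood of the neutral graph, and the extension beyond that
neighborhood is left open. The passage from mixing vectors to
assortativity is argued informally. We address both points.

The following example explains the quantity on which our answer
rests.

\noindent $\diamond$ {\bf A hub and a leaf:} Suppose that some
malicious traffic is diverted from a firm with few partners to a
firm with many. The first firm relaxes its defenses, and the second
tightens them. The second firm is already well protected, so its
infection probability may change little, but that change is felt by
many partners. The net effect is found by comparing the two
responses, each multiplied by the degree. We call these products
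{\em marginal responses}.

\subsection{Summary and main contributions}

We assume that the infection probability at the optimal investment
is convex in the risk above some level, and we compare equilibria
whose risks exceed that level. The hypotheses of La's theorem imply
this.

{\bf S1.} We find exactly the mixing vectors from which every shift
of exposure toward larger degrees weakly raises the ARE. They are
those whose marginal responses are nonincreasing in the degree
(Theorem~\ref{thm:1}). The shift need not be small, and neither
vector need be close to neutral.

{\bf S2.} Under La's hypotheses, his local conclusion holds if and
only if the marginal responses at the neutral graph are strictly
decreasing (Corollary~\ref{coro:local}). This is automatic without
direct attacks. With direct attacks it can fail, and the conclusion
can be reversed. For power laws with interior equilibria, we
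determine the full region of validity
(Corollary~\ref{coro:region}).

{\bf S3.} We let a joint degree distribution determine the mixing
vector. Under the shape conditions of Theorems~\ref{thm:2}
and~\ref{thm:3}, we prove the following. With ineffective security
measures, every stochastically monotone degree correlation is at
least as bad as neutral mixing. With effective measures, every
correlation in a smaller class, which we call resolvent, is at least
as good. On the line from neutral to perfectly assortative mixing,
the ARE is monotone throughout, in the corresponding direction.

Section~\ref{sec:related} reviews earlier work.
Sections~\ref{sec:model} and~\ref{sec:are} set up the model, and
Section~\ref{sec:prelim} collects preliminary facts. The results are
stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:num} works out three
examples, and Section~\ref{sec:concl} concludes.

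\section{Related literature}\label{sec:related}

The closest study is~\cite{La}, from which we take the game, the ARE
and the order on mixing vectors. That paper also proves that each
mixing vector has a unique equilibrium, and it predicts that the
effect of assortativity depends on the cost effectiveness of
security measures. Our references to its statements are to the arXiv
version. In~\cite{LaInt}, La varies the degree distribution of a
neutral graph, whereas we keep the degree distribution fixed.

Galeotti et al.~\cite{GGJVY} study network games in which agents
know only their own degrees. They obtain equilibria that are
monotone in the degree when the degrees of neighbors are suitably
affiliated, and Feri and Pin~\cite{FP} extend this analysis. Our
Lemma~\ref{lem:induced} is in the same spirit, but our theorems
compare aggregate risk across different correlations. Chang et
al.~\cite{CPP} use simulations to study assortativity in a
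vaccination game. We know of no earlier global version of La's
theorem.

Several of our tools are classical. Uniqueness for increasing
sublinear maps goes back to Krasnosel'skii~\cite{Kr}.
Lemma~\ref{lem:FK} is a form of a spectral radius bound of Friedland
and Karlin~\cite{FK}. The line between neutral and perfectly
assortative mixing is a standard model of degree correlations; see,
e.g.,~\cite{VM}. We prove the versions that we need.

\section{Model}\label{sec:model}

Agents are the nodes of an undirected dependence graph. Let $\cD$ be
the finite set of positive degrees that occur, with $|\cD|\ge2$ and
smallest element $d_0$. The agents of degree $d$ form a population
of mass $s_d>0$. Put
\[
w_d=\frac{d\,s_d}{\sum_{k}k\,s_k},\qquad
\av{\bu}=\av{u_d}=\sum_{d\in\cD}w_du_d .
\]
Products, quotients, functions and inequalities of vectors are taken
coordinatewise. A vector is {\em nondecreasing} if it is
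nondecreasing in $d$. We write $\one$ for the vector of ones and
$\one_k$ for the $k$th unit vector.

\subsection{Population game model}

$\bullet$ {\bf Cost function --} An agent invests an amount
$a\in\cI=[I_{\min},I_{\max}]$. Each attack then infects it with
probability $p(a)$, at a loss $L>0$. The function $p$ is continuous,
decreasing and strictly convex, and it is continuously
differentiable in the interior of $\cI$. An agent of degree $d$
expects $\tau\ge0$ direct attacks ($\tau_A$ in~\cite{La}) and $z_d$
indirect attacks from each neighbor. We call $z_d$ its {\em
exposure} and $r_d=\tau+dz_d$ its {\em risk}. Its cost is
$r_dLp(a)+a$.

$\bullet$ {\bf Optimal investments --} At risk $r$, the cost has a
unique minimizer $I^{\rm opt}(r)$. Define
\[
q(r)=p(I^{\rm opt}(r)),
\]
which is denoted by $p^\star$ in~\cite{La}. This function is
continuous and nonincreasing. The optimal investment is interior for
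$r$ in an interval $(r_{\min},r_{\max})$, where $r_{\max}$ may be
infinite, and $q$ is constant on each side of that interval. We
assume $q(\tau)>0$, since otherwise nobody is ever infected.

We speak of a {\em power law with exponent} $\chi>0$ if
$q(r)=\nu r^{-\chi}$ on $(r_{\min},r_{\max})$ for some $\nu>0$. For
example, $p(a)=(1+a)^{-\gamma}$ gives $\chi=\gamma/(\gamma+1)<1$.
For $\gamma>1$, the function $p(a)=(1-a)^\gamma$ on $[0,1]$ gives
$\chi=\gamma/(\gamma-1)>1$ and $r_{\max}=\infty$.

\section{Average risk exposure and network mixing}\label{sec:are}

\subsection{Average risk exposure}

The ARE is $e=\av{\bz}$. As in~\cite{La}, it is determined by the
investments through $e=\Phi(\av{p(a_d)})$, where
$\Phi:\mathbb R_+\to\mathbb R_+$ is continuous and strictly
increasing. A {\em mixing vector} is a positive vector $\bg$ with
$\av{\bg}=1$, and it prescribes the exposures $\bz=e\bg$. The Nash
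equilibria therefore correspond to the solutions of
\begin{equation}\label{eq:NE}
e=\Phi\big(\av{q(\tau+dg_de)}\big).
\end{equation}
There is exactly one solution $e(\bg)$ (see Lemma~\ref{lem:eq}). We
write $\bz(\bg)$ and $\br(\bg)$ for the equilibrium exposures and
risks. The equilibrium is {\em interior} if all risks lie in
$(r_{\min},r_{\max})$. The neutral graph has $\bg=\one$, and we put
$e^0=e(\one)$.

Let $V_k(\bg)=\sum_{d\le k}w_dg_d$. We write
\[
\bg\succeq\bb\quad\text{if}\quad V_k(\bg)\le V_k(\bb)
\ \text{ for all }k\in\cD .
\]
This is first-order stochastic dominance: $\bg$ is obtained from
$\bb$ by shifting exposure toward larger degrees.

\subsection{Mixing vectors induced by degree correlations}

A {\em mixing matrix} is a stochastic matrix $P$ on $\cD$ with
$w_dP_{dk}=w_kP_{kd}$. Here $P_{dk}$ is the probability that a
neighbor of an agent of degree $d$ has degree $k$. Note that
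$\av{P\bu}=\av{\bu}$, and that $P$ is self-adjoint for the inner
product $\av{\bu\bu'}$. Positive semidefiniteness refers to this
inner product. The neutral matrix is $J$, where $J_{dk}=w_k$.

An agent at risk $r$ expects
\[
\iota(r)=r\,q(r)
\]
infections. The case study in~\cite{La} reasons that a neighbor is
more dangerous when it is infected more often. The following
definition, which is our modeling choice, makes this precise.

\begin{defn}
A mixing vector $\bg$ is {\em induced} by $P$ if
\begin{equation}\label{eq:induced}
\bg=\frac{P\by}{\av{\by}},\qquad\text{where }\by=\iota(\br(\bg)).
\end{equation}
\end{defn}

We use the following classes of mixing matrices.

$\bullet$ $P$ is (stochastically) {\em monotone} if it maps
nondecreasing vectors to nondecreasing vectors. It is {\em antitone}
if it maps them to nonincreasing vectors. These properties express
assortativity and disassortativity, respectively.

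$\bullet$ $P$ is {\em resolvent} if
$P=(1-\kappa)(I-\kappa B)^{-1}$ for some $\kappa\in[0,1)$ and some
monotone mixing matrix $B$. Such a $P$ is monotone, being an average
of powers of $B$. It is also positive semidefinite, because the
spectrum of $B$ lies in $[-1,1]$.

$\bullet$ The matrices
\[
P_\alpha=(1-\alpha)J+\alpha I,\qquad 0\le\alpha\le1,
\]
join neutral and perfectly assortative mixing. The assortativity
coefficient~\cite{Newman} of $P_\alpha$ is $\alpha$. For $\alpha>0$,
the matrix $P_\alpha$ is resolvent, with $B=J$ and
$\kappa=1-\alpha$.

The resolvent class also contains every mixing matrix of the form
$w_dP_{dk}=u_du_k\exp(-|\psi_d-\psi_k|)$ with $u_d>0$ and $\psi_d$
strictly increasing. Indeed, $P^{-1}$ is then tridiagonal with
nonpositive off-diagonal entries. For large $C$, the matrix
$B=I+(I-P^{-1})/C$ is a birth-and-death matrix with diagonal at
least $1/2$. It is thus monotone, and we take $\kappa=C/(1+C)$.

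\section{Preliminaries}\label{sec:prelim}

The lemmas of this section are proved in Section~\ref{sec:proofs}.

$\bullet$ {\bf Equilibrium exposures:} For $\bz\ge0$, let
\[
\Gamma(\bz)=\av{\bz}-\Phi\big(\av{q(\tau+dz_d)}\big).
\]
This function is continuous and strictly increasing in each
coordinate. In particular, {\em two distinct zeros of $\Gamma$ are
never ordered coordinatewise}.

\begin{lemma}\label{lem:eq}
For every $\bg\ge0$ with $\av{\bg}=1$, equation (\ref{eq:NE}) has a
unique solution $e(\bg)$, which is positive and continuous in $\bg$.
The zeros of $\Gamma$ are exactly the vectors $e(\bg)\bg$. For both
$t=e(\bb)$ and $t=e(\bg)$, the difference $e(\bg)-e(\bb)$ has the
sign of
\begin{equation}\label{eq:test}
\av{q(\tau+dg_dt)-q(\tau+db_dt)} .
\end{equation}
\end{lemma}

$\bullet$ {\bf Marginal responses:} The next assumption is in force
from now on.

\begin{assm}\label{assm:convex}
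The function $q$ is convex on $(r_0,\infty)$, where $r_0\ge0$ is
fixed.
\end{assm}

A mixing vector $\bb$ is {\em regular} if $r_d(\bb)>r_0$ for all
$d$. It is {\em strictly regular} if, in addition, $q$ is strictly
convex near each $r_d(\bb)$. When $\tau\ge r_0$, all mixing vectors
are regular. For regular $\bb$, we use the one-sided derivatives of
$q$ to define
\[
m_d^\pm(\bb)=-d\,q'_\pm(r_d(\bb)),
\]
so that $0\le m_d^+\le m_d^-$. A {\em marginal vector} of $\bb$ is
any $\bmm$ with $m_d^+(\bb)\le m_d\le m_d^-(\bb)$ for all $d$. If
$q$ is differentiable at the risks, there is only one, denoted by
$\bmm(\bb)$.

\begin{lemma}\label{lem:support}
Let $\bb$ and $\bg$ be regular, and let $\bmm$ be a marginal vector
of $\bb$. Then
\begin{equation}\label{eq:support}
\av{q(\br(\bg))}-\av{q(\br(\bb))}\ge
\av{\bmm\,(\bz(\bb)-\bz(\bg))}.
\end{equation}
If $\av{\bmm(\bg-\bb)}\le0$, then $e(\bg)\ge e(\bb)$. Both
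conclusions are strict if $\bb$ is strictly regular and
$\bg\ne\bb$.
\end{lemma}

For $r>\max(\tau,r_0)$, define
\[
h(r)=-(r-\tau)\,q'_+(r),\qquad \theta(r)=h(r)/\iota(r),
\]
the latter where $q(r)>0$. At an equilibrium,
\begin{equation}\label{eq:m}
m_d^+=h(r_d)/z_d=\theta(r_d)\,\iota(r_d)/z_d .
\end{equation}

$\bullet$ {\bf Induced mixing vectors:} The results on mixing
matrices use one more assumption.

\begin{assm}\label{assm:graph}
We have $\tau>0$, the function $q$ is positive, and
Assumption~\ref{assm:convex} holds with $r_0=\tau$.
\end{assm}

We call the security measures {\em ineffective} if $\iota$ is
nondecreasing on $[\tau,\infty)$, and {\em effective} if it is
nonincreasing there. These notions extend the cases $\chi<1$ and
$\chi>1$ of~\cite{La}.

\begin{lemma}\label{lem:induced}
Under Assumption~\ref{assm:graph}, every mixing matrix $P$ induces
at least one mixing vector. Moreover:

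(a) If the measures are ineffective, this vector is unique, and it
is nondecreasing when $P$ is monotone.

(b) If the measures are effective and $P$ is resolvent, this vector
is unique and nonincreasing.

(c) If the measures are effective and $P$ is antitone, at least one
induced vector is nondecreasing.
\end{lemma}

\begin{lemma}[cf.~\cite{FK}]\label{lem:FK}
If $P$ is a positive semidefinite mixing matrix and $\by>0$, then
$\av{\by/P\by}\le1$.
\end{lemma}

\section{Main Analytical Results}\label{sec:main}

Our first result shows that a finite test at one equilibrium decides
the effect of all shifts toward larger degrees.

\begin{theorem}\label{thm:1}
Under Assumption~\ref{assm:convex}, the following are equivalent for
a regular mixing vector $\bb$.

(i) $m_j^-(\bb)\ge m_k^+(\bb)$ for all degrees $j<k$.

(ii) $e(\bg)\ge e(\bb)$ for all $\bg\succeq\bb$ in some neighborhood
of $\bb$.

(iii) $e(\bg)\ge e(\bb)$ for all regular $\bg\succeq\bb$.

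\noindent If these hold and $\bb$ is strictly regular, the
inequality in (iii) is strict for $\bg\ne\bb$. The theorem remains
true if $j<k$ is replaced by $j>k$ and $\bg\succeq\bb$ by
$\bb\succeq\bg$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:1}.
\end{IEEEproof}

Let $\cG$ be the set of regular mixing vectors satisfying (i). The
ARE is monotone on $\cG$. By (ii), this set contains every
relatively open set of regular mixing vectors on which the ARE is
nondecreasing for $\succeq$.

We now compare this with~\cite[Theorem~2]{La}, whose hypotheses are
as follows.

\smallskip
\noindent{\bf (H)} The function $r\,q'(r)$ is strictly increasing on
$(r_{\min},r_{\max})$, and the neutral equilibrium is interior.
\smallskip

\noindent Its conclusion is the following.

\smallskip
\noindent{\bf (C)} For mixing vectors in some neighborhood of
$\one$, the relations $\bg\succeq\bb$ and $\bg\neq\bb$ imply
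$e(\bg)>e(\bb)$.
\smallskip

\begin{coro}\label{coro:local}
Suppose that (H) holds. Then Assumption~\ref{assm:convex} holds with
$r_0=r_{\min}$, and (C) is true if and only if $\bmm(\one)$ is
strictly decreasing. This is always the case when $\tau=0$. If
$\bmm(\one)$ is strictly increasing, (C) holds with the opposite
inequality $e(\bg)<e(\bb)$.
\end{coro}
\begin{IEEEproof}
See Section~\ref{pf:coro}.
\end{IEEEproof}

The last case does occur (Section~\ref{ex:1}), so (H) alone does not
imply (C). The proof in~\cite{La} needs $d\,q'(\tau+de)$ to increase
with $d$. This is a property of $(r-\tau)q'(r)$, whereas (H)
concerns $r\,q'(r)$.

The next corollary describes $\cG$ explicitly. For power laws we
take $r_0=r_{\min}$.

\begin{coro}\label{coro:region}
(a) A regular nondecreasing $\bb$ belongs to $\cG$ if $h$ is
nonincreasing on $[r_{d_0}(\bb),\infty)$. If $\tau=0$ and (H) holds,
this covers every regular nondecreasing $\bb$.

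(b) For a power law with exponent $\chi$, a mixing vector $\bb$ with
an interior equilibrium belongs to $\cG$ if and only if
$d^{-1/(1+\chi)}r_d(\bb)$ is nondecreasing in $d$.

(c) For the same power law, let $b_d^{(\rho)}\propto d^\rho$ and
$\rho^\star=-\chi/(1+\chi)$. Among the values of $\rho$ with
interior equilibria, $e(\bb^{(\rho)})$ is strictly decreasing for
$\rho\le\rho^\star$. If $\tau=0$, it is strictly increasing for
$\rho\ge\rho^\star$.
\end{coro}
\begin{IEEEproof}
See Section~\ref{pf:coro}.
\end{IEEEproof}

\subsection{From mixing vectors to assortativity}

An induced mixing vector depends on the equilibrium, and it need not
belong to $\cG$. Nevertheless, we can compare it with neutral mixing
under conditions that involve only $q$ and the neutral equilibrium.
One such condition is that some marginal vector $\bmm$ of $\one$
satisfies
\begin{equation}\label{eq:tail}
\sum_{d\ge k}w_d\,(m_d-\av{\bmm})\le0\quad\text{for all }k\in\cD .
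\end{equation}
Every nonincreasing $\bmm$ has this property.

\begin{theorem}\label{thm:2}
Suppose that Assumption~\ref{assm:graph} holds.

(a) If the measures are ineffective and (\ref{eq:tail}) holds, then
$e(\bg)\ge e^0$ whenever $\bg$ is induced by a monotone matrix. If
$\iota$ is strictly increasing and $q$ is differentiable at the
neutral risks, (\ref{eq:tail}) is also necessary for this
conclusion.

(b) Suppose that the measures are effective, $1/q$ is convex on
$(\tau,\infty)$, and $\theta(\tau+de^0)$ is nonincreasing in $d$.
Then $e(\bg)\le e^0$ whenever $\bg$ is induced by a resolvent
matrix. More generally, this holds for every nonincreasing $\bg$
induced by a positive semidefinite mixing matrix.

(c) If the measures are effective and (\ref{eq:tail}) holds, then
every antitone matrix induces a vector $\bg$ with $e(\bg)\ge e^0$.

\noindent These inequalities are strict if $\one$ is strictly
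regular and $\bg\ne\one$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:2}.
\end{IEEEproof}

Along the family $P_\alpha$, we can compare any two levels of
assortativity. For effective or ineffective measures, $P_\alpha$
induces a unique vector $\bg^\alpha$. This follows from
Lemma~\ref{lem:induced} for $\alpha>0$, and $\bg^0=\one$. Let
$r^\circ=\tau+d_0e^0$ be the smallest risk in the neutral graph.

\begin{theorem}\label{thm:3}
Suppose that Assumption~\ref{assm:graph} holds.

(a) If the measures are ineffective, the elasticity $-rq'_+(r)/q(r)$
is nonincreasing on $(\tau,\infty)$, and $h$ is nonincreasing on
$[r^\circ,\infty)$, then $e(\bg^\alpha)$ is nondecreasing in
$\alpha\in[0,1]$.

(b) If the measures are effective and $\theta$ is nonincreasing on
$[r^\circ,\infty)$, then $e(\bg^\alpha)$ is nonincreasing in
$\alpha\in[0,1]$.

\noindent The monotonicity is strict if $\iota$ is strictly monotone
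on $[\tau,\infty)$ and every $\bg^\alpha$ is strictly regular.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:3}.
\end{IEEEproof}

The proof shows that the exposures for two values of $\alpha$ cross
only once. In (a), strong assortativity can push the risks of small
degrees below $r^\circ$, where the marginal responses need not be
ordered. We handle this by locating the crossing above the neutral
exposure.

\subsection{Case study -- power laws}

For power laws, the shape conditions follow from one inequality
between indirect and direct attacks.

\begin{coro}\label{coro:power}
Consider a power law with exponent $\chi$, and suppose that
$\tau>0$, $\tau\ge r_{\min}$ and
\begin{equation}\label{eq:threshold}
d_0\,e^0\ge\tau\max(1,1/\chi).
\end{equation}

(a) If $\chi<1$, the ARE is nondecreasing in $\alpha\in[0,1]$, and
every monotone matrix gives an ARE of at least $e^0$.

(b) If $\chi>1$ and $r_{\max}=\infty$, the ARE is strictly
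decreasing in $\alpha\in[0,1]$, and every resolvent matrix gives an
ARE of at most $e^0$. Every antitone matrix induces a vector with an
ARE of at least $e^0$.
\end{coro}
\begin{IEEEproof}
See Section~\ref{pf:coro}.
\end{IEEEproof}

The case study in~\cite{La} makes four local predictions, one for
each type of security measure and each sign of the correlation.
Corollary~\ref{coro:power} proves global versions of three of them.
The fourth is that disassortativity helps when the measures are
ineffective. It does not extend to all antitone matrices, even under
(\ref{eq:threshold}); see Section~\ref{ex:3}.

\section{Proofs of Main Results}\label{sec:proofs}

We repeatedly use one consequence of (\ref{eq:NE}): the left-hand
side of (\ref{eq:support}) has the sign of $e(\bg)-e(\bb)$.

\subsection{Proofs of Lemmas~\ref{lem:eq} and~\ref{lem:support}}

Equation (\ref{eq:NE}) says that $\Gamma(e\bg)=0$. The function
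$t\mapsto\Gamma(t\bg)$ is continuous and strictly increasing. It is
negative at $0$ and nonnegative at $\Phi(q(\tau))$. It thus has a
unique zero, which is positive. Uniqueness and the uniform bound
give continuity in $\bg$. Any zero $\bz$ of $\Gamma$ arises in this
way from $\bg=\bz/\av{\bz}$.

Expression (\ref{eq:test}) has the sign of
$\Gamma(t\bb)-\Gamma(t\bg)$. This equals $-\Gamma(t\bg)$ for
$t=e(\bb)$ and $\Gamma(t\bb)$ for $t=e(\bg)$. In either case it has
the sign of $e(\bg)-e(\bb)$. This proves Lemma~\ref{lem:eq}.

For Lemma~\ref{lem:support}, note that $-m_d/d$ is a subgradient of
$q$ at $r_d(\bb)$. Hence
\[
q(r_d(\bg))-q(r_d(\bb))\ge m_d\,(z_d(\bb)-z_d(\bg)),
\]
and averaging gives (\ref{eq:support}). If $\bg\ne\bb$, the risks
differ for some $d$, and strict regularity makes that inequality
strict.

Now suppose that $\av{\bmm(\bg-\bb)}\le0$ and $e(\bg)\le e(\bb)$.
Since $\bmm\ge0$, the right-hand side of (\ref{eq:support}) is at
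least $e(\bb)\av{\bmm(\bb-\bg)}\ge0$. Thus $e(\bg)=e(\bb)$, and even
this is impossible when (\ref{eq:support}) is strict.

\subsection{A proof of Theorem~\ref{thm:1}}\label{pf:1}

Assume (i), and set $m_d=\max_{k\ge d}m_k^+(\bb)$. This vector is
nonincreasing, and (i) shows that it is a marginal vector of $\bb$.
Let $k^+$ denote the successor of $k$ in $\cD$. For $\bg\succeq\bb$,
summation by parts gives
\[
\av{\bmm(\bg-\bb)}
=\!\!\sum_{k<\max\cD}\!\!(m_k-m_{k^+})\big(V_k(\bg)-V_k(\bb)\big)
\le0 .
\]
Lemma~\ref{lem:support} yields (iii) and its strict form.

By Lemma~\ref{lem:eq}, mixing vectors near $\bb$ are regular, so
(iii) implies (ii).

Assume (ii), and fix $j<k$. For small $\delta>0$, the mixing vector
$\bg=\bb+\delta(\one_k/w_k-\one_j/w_j)$ satisfies $\bg\succeq\bb$.
With $t=e(\bb)$, expression (\ref{eq:test}) equals
\[
\delta\,t\,\big(m_j^-(\bb)-m_k^+(\bb)\big)+o(\delta).
\]
It is nonnegative by Lemma~\ref{lem:eq}, and (i) follows.

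These arguments apply to any total order on $\cD$. The reverse order
gives the last assertion.

\subsection{Proofs of Lemmas~\ref{lem:induced} and~\ref{lem:FK}}

Write $\iota_d(t)=\iota(\tau+dt)$. Under
Assumption~\ref{assm:graph}, the ratio
$\iota_d(t)/t=(\tau/t+d)\,q(\tau+dt)$ is strictly decreasing. Thus
\begin{equation}\label{eq:sub}
\iota_d(st)<s\,\iota_d(t)\qquad(s>1,\ t>0).
\end{equation}

The right-hand side of (\ref{eq:induced}) maps the compact convex
set $\{\bg\ge0:\av{\bg}=1\}$ continuously into itself, and its
values are positive. Brouwer's theorem gives an induced vector. In
case (c), the map preserves the subset of nondecreasing vectors: for
such $\bg$, the risks are nondecreasing, $\by$ is nonincreasing and
$P\by$ is nondecreasing. Brouwer's theorem on this subset proves
(c).

Let $Y(\bu)=(\iota_d(u_d);d\in\cD)$. The exposures of an induced
vector solve $\bz=\lambda PY(\bz)$, where $\lambda=e/\av{\by}>0$.

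{\em (a)} Call $\bu>0$ a subsolution if $\bu\le\lambda PY(\bu)$.
Every subsolution satisfies $\bu\le\bz$. Otherwise
$s=\max_du_d/z_d>1$, and (\ref{eq:sub}) gives
$\bu\le\lambda PY(s\bz)<s\bz$, contradicting the choice of $s$.

Given two induced vectors, the exposures of the one with the smaller
(or equal) $\lambda$ form a subsolution for the other. The two
exposure vectors are thus ordered zeros of $\Gamma$, and so they
coincide.

Let $P$ be monotone, and put $u_d=\max_{k\le d}z_k$. Then $Y(\bu)$
is nondecreasing. For $k\le d$,
\[
z_k\le\lambda(PY(\bu))_k\le\lambda(PY(\bu))_d .
\]
Hence $\bu$ is a subsolution. As $\bu\ge\bz$, we get $\bz=\bu$,
which is nondecreasing.

{\em (b)} The equation becomes $\bz=\kappa B\bz+\mu Y(\bz)$, where
$\mu=(1-\kappa)\lambda$. Now call $\bu>0$ a subsolution if
$\bu\le\kappa B\bu+\mu Y(\bu)$. Suppose that $\bu-\bz$ has a
positive maximum $\delta$, attained at $d$. Then
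\[
\delta\le\kappa\delta+\mu\big(\iota_d(u_d)-\iota_d(z_d)\big)
\le\kappa\delta,
\]
which is impossible. Thus $\bu\le\bz$, and uniqueness follows as in
(a).

Put $u_d=\max_{k\ge d}z_k$, and choose $k\ge d$ with $u_d=z_k$.
Since $B\bu$ and $\iota$ are nonincreasing,
\[
u_d=\kappa(B\bz)_k+\mu\,\iota(\tau+ku_d)
\le\kappa(B\bu)_d+\mu\,\iota_d(u_d).
\]
So $\bu$ is a subsolution, and $\bz=\bu$ is nonincreasing. This
proves Lemma~\ref{lem:induced}.

For Lemma~\ref{lem:FK}, let $D$ be the diagonal matrix with entries
$\by/P\by$. The nonnegative matrix $DP$ fixes the positive vector
$\by$, so its spectral radius is one. The self-adjoint matrix
$S=P^{1/2}DP^{1/2}$ has the same eigenvalues. Since
$P^{1/2}\one=\one$, we obtain $\av{\by/P\by}=\av{\one\,S\one}\le1$.

\subsection{A proof of Theorem~\ref{thm:2}}\label{pf:2}

{\em (a) and (c).} Let $\bff^k$ be the indicator of $\{d\ge k\}$
minus its mean. Condition (\ref{eq:tail}) says that
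$\av{\bmm\bff^k}\le0$ for all $k$. If $\bg$ is nondecreasing, then
$\bg-\one$ is a nonnegative combination of the $\bff^k$, and so
$\av{\bmm(\bg-\one)}\le0$. Lemmas~\ref{lem:support}
and~\ref{lem:induced} give the inequalities and their strict forms.

For necessity in (a), suppose that $\av{\bmm\bff}>0$ for some
$\bff=\bff^k$. For $0<\delta<1$, define the mixing matrix
$P_{dl}=w_l(1+\delta f_df_l)$. It is monotone, because
$P\bu=\av{\bu}\one+\delta\av{\bff\bu}\bff$. Its induced vector is
$\bg=\one+\eta\bff$, where $\eta=\delta\av{\bff\by}/\av{\by}$. By
Lemma~\ref{lem:induced}(a), the risks and hence $\by$ are strictly
increasing, so $0<\eta\le\delta$. With $\bb=\one$ and $t=e^0$,
expression (\ref{eq:test}) equals
$-\eta e^0\av{\bmm\bff}+o(\eta)$. Hence $e(\bg)<e^0$ for small
$\delta$.

{\em (b).} We begin with a scalar inequality. Let $x,x'>0$, and put
$r=\tau+x$, $r'=\tau+x'$ and $\ell=-q'_+(r)/q(r)$. Effectiveness
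gives $\ell\ge1/r>0$. Multiplying the tangent inequality for $1/q$
at $r$ by $q(r)q(r')$, we find
\begin{align}
q(r)-q(r')&\ge\ell\,q(r')(x'-x)
=\ell\,\frac{x'}{r'}\,\iota(r')\Big(1-\frac{x}{x'}\Big)\nonumber\\
&\ge\theta(r)\,\iota(r')\Big(1-\frac{x}{x'}\Big).\label{eq:scalar}
\end{align}
The last step holds because $\theta(r)=\ell x/r$ and $x/(\tau+x)$ is
strictly increasing. It is strict for $x'\ne x$.

By Lemma~\ref{lem:induced}(b), it suffices to consider a
nonincreasing $\bg\ne\one$ induced by a positive semidefinite $P$.
Let $e,\bz,\br,\by$ be its equilibrium quantities, and suppose that
$e\ge e^0$. Then $\{d:z_d>e^0\}$ is a nonempty initial segment of
$\cD$. Let $k$ be its last element, and put
$\theta_d=\theta(\tau+de^0)\ge0$. For every $d$,
\[
(\theta_d-\theta_k)(1-e^0/z_d)\ge0 .
\]
Apply (\ref{eq:scalar}) with $x=de^0$ and $x'=dz_d$, and average.
Using $\bz=eP\by/\av{\by}$ and Lemma~\ref{lem:FK}, we get
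\begin{align*}
\av{q(\br(\one))}-\av{q(\br)}
&>\theta_k\,\av{y_d(1-e^0/z_d)}\\
&=\theta_k\av{\by}\Big(1-\frac{e^0}{e}\av{\by/P\by}\Big)\ge0 .
\end{align*}
This means $e^0>e$, a contradiction. Therefore $e<e^0$.

\subsection{A proof of Theorem~\ref{thm:3}}\label{pf:3}

Fix $0\le\alpha<\alpha'\le1$. Let $e,\bz,\br,\by$ be the equilibrium
quantities for $\alpha$, and use primes for $\alpha'$. By
(\ref{eq:induced}),
\begin{equation}\label{eq:line}
z_d=c+\mu y_d,\quad c=(1-\alpha)e,\quad\mu=\alpha e/\av{\by},
\end{equation}
and likewise with primes. Note that $c>0$ and $\mu'>0$.

{\bf Step 1: The sign of $\bz'-\bz$.} Let
$F_d(t)=c'+\mu'\iota_d(t)$. By (\ref{eq:sub}), the ratio $F_d(t)/t$
is strictly decreasing, and it equals one at $z_d'$. Hence
\begin{equation}\label{eq:sign}
\operatorname{sign}(z_d'-t)=\operatorname{sign}(F_d(t)-t),
\qquad t>0 .
\end{equation}
In particular, $z_d'-z_d$ has the sign of
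\[
\varphi_d=F_d(z_d)-z_d=c'-c+(\mu'-\mu)\,y_d .
\]

We claim that $\mu'\ge\mu$. If not, put $s=\max(1,c'/c)$. Then
$F_d(sz_d)\le sc+s\mu'y_d<sz_d$, and (\ref{eq:sign}) gives
$\bz'<s\bz$. For $s=1$, this orders two distinct zeros of $\Gamma$.
For $s>1$, averaging gives
\[
e'<se=\frac{1-\alpha'}{1-\alpha}\,e'<e' .
\]
Both are impossible, which proves the claim.

Suppose that $\bz=\bz'$. Then $e=e'$, $\mu'>\mu$ and all $\varphi_d$
vanish. So $\by$ and $\bz$ are constant, and the risks are strictly
increasing. This cannot happen when $\iota$ is strictly monotone.
We may therefore assume $\bz\ne\bz'$. As both are zeros of $\Gamma$,
the vector $\bz'-\bz$ has entries of both signs.

{\bf Step 2: Effective measures.} If $j<k$ and $r_j>r_k$, then
$y_j\le y_k$. By (\ref{eq:line}), $z_j\le z_k$, and so $r_j<r_k$, a
contradiction. Thus $\br$ is nondecreasing, while $\by$ and $\bz$
are nonincreasing. The same holds with primes. By Step~1,
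$\varphi_d$ is nonincreasing, so $\{d:z_d'>z_d\}=\{d\le k\}$ for
some $k\in\cD$.

The largest entry $z'_{d_0}$ of $\bz'$ is at least $e^0$, since
$\bz'<e^0\one$ would order two zeros of $\Gamma$. Hence
$r_d'\ge r^\circ$ for all $d$. By (\ref{eq:m}),
\[
m_d:=m_d^+(\bg^{\alpha'})=\theta(r_d')\,\frac{y_d'}{c'+\mu'y_d'}
\]
is a product of nonnegative nonincreasing sequences. Therefore
$(m_d-m_k)(z_d'-z_d)\ge0$ for all $d$, and (\ref{eq:support}) gives
\[
\av{q(\br)}-\av{q(\br')}\ge\av{\bmm(\bz'-\bz)}\ge m_k(e'-e).
\]
The left-hand side has the sign of $e-e'$, so $e'\le e$. Under
strict regularity the first inequality is strict, and $e'<e$. This
proves (b).

{\bf Step 3: Ineffective measures, the crossing point.} By
Lemma~\ref{lem:induced}(a), $\bz$ and $\by$ are nondecreasing. Hence
$\{d:z_d'>z_d\}=\{d\ge k\}$ for some $k\in\cD$ with $k>d_0$. Put
$t^\star=z_k$. Then
\begin{equation}\label{eq:cross}
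\begin{aligned}
&z_d'\le z_d\le t^\star&&\text{for }d<k,\\
&t^\star\le z_d<z_d'&&\text{for }d\ge k,
\end{aligned}
\end{equation}
and $c'\le z'_{d_0}\le t^\star$. We show that
\begin{equation}\label{eq:claim}
e'\le e\quad\Longrightarrow\quad t^\star\ge e^0 .
\end{equation}

For $x>0$ and $r=\tau+x$, let
\[
\varepsilon(x)=\frac{x\,\iota'_+(r)}{\iota(r)}
=\Big(1+\frac{r\,q'_+(r)}{q(r)}\Big)\frac{x}{\tau+x}.
\]
By the hypotheses of (a), both factors are nondecreasing and lie in
$[0,1]$. The function $F_d$ is locally Lipschitz on $(0,\infty)$,
with right derivative
\[
\dot F_d(t)=\varepsilon(dt)\,\frac{F_d(t)-c'}{t}.
\]
Put $\sigma=\varepsilon(kt^\star)(1-c'/t^\star)\in[0,1]$, and let
$t$ lie between $z_d$ and $z_d'$. If $d<k$, then (\ref{eq:sign}) and
(\ref{eq:cross}) give $F_d(t)\le t\le t^\star$, so
$\dot F_d(t)\le\sigma$. If $d\ge k$, they give
$F_d(t)\ge t\ge t^\star$, so $\dot F_d(t)\ge\sigma$. In both cases,
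integration yields
\[
F_d(z_d')-F_d(z_d)\ge\sigma\,(z_d'-z_d).
\]
Since $F_d(z_d')=z_d'$, this says that
$\varphi_d\le(1-\sigma)(z_d'-z_d)$.

Now let $e'\le e$. Averaging gives $\av{\varphi_d}\le0<\varphi_k$,
and so $(\mu'-\mu)(y_k-\av{\by})>0$. Thus $y_k>\av{\by}$, and
(\ref{eq:line}) gives $t^\star\ge e$. Finally, the vector
$m_d^+(\one)=h(\tau+de^0)/e^0$ is nonincreasing, so $e\ge e^0$ by
Theorem~\ref{thm:2}(a). This proves (\ref{eq:claim}).

{\bf Step 4: Ineffective measures, conclusion.} Suppose that
$e'\le e$, and let
\[
M_d(t)=-d\,q'_+(\tau+dt)=h(\tau+dt)/t .
\]
By convexity, $M_d(t)$ is nonincreasing in $t$. By (\ref{eq:claim})
and the hypothesis on $h$, $M_d(t^\star)$ is nonincreasing in $d$.
Put $m_d=M_d(z_d)=m_d^+(\bg^\alpha)$. From (\ref{eq:cross}),
\begin{align*}
&m_d\ge M_d(t^\star)\ge m_k&&\text{for }d<k,\\
&m_d\le M_d(t^\star)\le m_k&&\text{for }d\ge k .
\end{align*}
Thus $(m_d-m_k)(z_d-z_d')\ge0$ for all $d$, and (\ref{eq:support})
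gives
\[
\av{q(\br')}-\av{q(\br)}\ge\av{\bmm(\bz-\bz')}\ge m_k(e-e')\ge0 .
\]
This excludes $e'<e$. Under strict regularity the first inequality
is strict, which also excludes $e'=e$. This proves (a).

\subsection{Proofs of the corollaries}\label{pf:coro}

{\em Corollary~\ref{coro:local}.} Under (H), the function $-rq'(r)$
is positive and strictly decreasing on $(r_{\min},r_{\max})$, and
hence so is $-q'(r)$. Thus $q$ is strictly convex and continuously
differentiable there. Being nonincreasing and constant beyond
$r_{\max}$, it is convex on $(r_{\min},\infty)$.

Mixing vectors near $\one$ are strictly regular, and $\bmm(\cdot)$
is continuous there. If $\bmm(\one)$ is strictly monotone, then
$\bmm(\bb)$ is strictly monotone in the same direction for $\bb$
near $\one$. Theorem~\ref{thm:1} then gives (C) or its reverse. When
$\tau=0$, we have $h(r)=-rq'(r)$, and (\ref{eq:m}) shows that
$\bmm(\one)$ is strictly decreasing.

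Conversely, suppose that $m_j(\one)\le m_k(\one)$ for some $j<k$.
Fix a small $\eta>0$. For sufficiently small $\delta\in(0,\eta)$,
\[
\Gamma(e^0\one+\delta\one_j-\eta\one_k)<0
<\Gamma(e^0\one+\delta\one_j).
\]
So $\Gamma$ has a zero $\bz=e^0\one+\delta\one_j-\eta'\one_k$ with
$0<\eta'<\eta$. For $\bb=\bz/\av{\bz}$, strict convexity gives
\[
m_j(\bb)<m_j(\one)\le m_k(\one)<m_k(\bb).
\]
Thus statement (ii) of Theorem~\ref{thm:1} fails at vectors $\bb$
arbitrarily close to $\one$, and (C) is false.

{\em Corollary~\ref{coro:region}.} Part (a) follows from
(\ref{eq:m}). For its second sentence, note that a regular vector
has all risks at least $r_{\min}$, that $h=-rq'$ is decreasing up to
$r_{\max}$, and that $h=0$ from there on. For (b), use
\[
m_d(\bb)=\nu\chi\,\big(d^{-1/(1+\chi)}r_d(\bb)\big)^{-(1+\chi)} .
\]
For $\bb^{(\rho)}$, the expression in parentheses is
$\tau d^{-1/(1+\chi)}+Cd^{\rho-\rho^\star}$, where $C>0$ does not
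depend on $d$. Hence $\bmm$ is nondecreasing if $\rho\le\rho^\star$,
and it is nonincreasing if $\tau=0$ and $\rho\ge\rho^\star$. For
$\rho>\rho'$, the ratio $\bb^{(\rho)}/\bb^{(\rho')}$ is increasing,
so $\bb^{(\rho)}\succeq\bb^{(\rho')}$. Part (c) follows by applying
the reversed form of Theorem~\ref{thm:1} at $\bb^{(\rho)}$ in the
first case, and its direct form at $\bb^{(\rho')}$ in the second.

{\em Corollary~\ref{coro:power}.} Assumption~\ref{assm:graph} holds.
On $(\tau,r_{\max})$, the elasticity equals $\chi$,
$\iota(r)=\nu r^{1-\chi}$, and
\[
h(r)=\nu\chi\,\frac{r-\tau}{r^{1+\chi}},\qquad
\theta(r)=\chi\,\frac{r-\tau}{r^2}.
\]
From $r_{\max}$ on, the elasticity and $h$ vanish, and $\iota$ is
increasing. So $h$ is nonincreasing for $r-\tau\ge\tau/\chi$, and
$\theta$ is nonincreasing for $r-\tau\ge\tau$. By
(\ref{eq:threshold}), both are nonincreasing on $[r^\circ,\infty)$,
and (\ref{eq:m}) gives (\ref{eq:tail}). In case (b), $1/q$ is
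convex, $q$ is strictly convex and $\iota$ is strictly decreasing on
$(\tau,\infty)$. Theorems~\ref{thm:2} and~\ref{thm:3} now apply.

\section{Numerical Examples}\label{sec:num}

The examples below show why some restriction is needed in our
results. None relies on simulation.

\subsection{Reversal near the neutral graph}\label{ex:1}

Take $\cD=\{1,\dots,7\}$ with any positive masses. Let
$p(a)=\exp(-a)$ on $[0,10]$, $L=10$, $\tau=0.7$ and
$\Phi(u)=\tau u$. This $\Phi$ counts first-hop attacks when an
infected agent attacks all of its neighbors. Here $q(r)=1/(10r)$
between $r_{\min}=0.1$ and $r_{\max}=\exp(10)/10$.

Equation (\ref{eq:NE}) gives $e^0<0.1$, so the neutral risks lie in
$(0.7,1.4)$. As $rq'(r)=-1/(10r)$ is strictly increasing, (H) holds.
However,
\[
m_d(\one)=\frac{d}{10\,(\tau+de^0)^2}
\]
is strictly increasing for $d\le\tau/e^0$, and $\tau/e^0>7$. By
Corollary~\ref{coro:local}, every shift toward larger degrees near
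$\one$ strictly {\em lowers} the ARE.

\subsection{A turning point in La's numerical study}

The study in~\cite{La} uses $\cD=\{1,\dots,20\}$,
$s_d\propto d^{-2}$, $\tau=0.7$, $L=10$, $\cI=[10^{-3},10^3]$ and
$\Phi(u)=1000u$. One of its infection probabilities is
$p(a)=0.1/(a+0.1)$. It gives $q(r)=0.1\,r^{-1/2}$, with
$r_{\min}<0.02$ and $r_{\max}>10^6$.

For $\rho\le0$, we have $b_d^{(\rho)}\le1/w_1<4$ and $e\le1000$. All
risks thus lie in $(0.7,10^5)$, and the equilibrium is interior. The
plots in~\cite{La} show an ARE that increases over
$\rho\in[-0.3,0.3]$. By Corollary~\ref{coro:region}(c), the ARE is
strictly decreasing for $\rho\le-1/3$, just outside that range.

On the other hand, $\Gamma(1.4\cdot\one)\le1.4-100/\sqrt{28.7}<0$,
so $e^0>1.4=\tau/\chi$. By Corollary~\ref{coro:power}, the ARE under
$P_\alpha$ is nondecreasing over all of $\alpha\in[0,1]$.

\subsection{Disassortativity with ineffective measures}\label{ex:3}

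Let $\cD=\{1,4\}$ and $w_1=w_4=1/2$, and let $P$ exchange the two
degrees. This antitone matrix describes a graph made of stars. For
$\eta\ge0$ and $0\le\chi<1$, the equations
\[
\frac{g_1}{g_4}=\Big(\frac{\eta+4g_4}{\eta+g_1}\Big)^{1-\chi},
\qquad g_1+g_4=2
\]
have a unique positive solution, which is continuous in
$(\eta,\chi)$. At $(0,0)$, the solution is $(4/3,2/3)$. Hence, as
$(\eta,\chi)\to(0,0)$ with $\chi>0$,
\[
\frac1\chi\av{(\eta+dg_d)^{-\chi}-(\eta+d)^{-\chi}}
\to-\av{\log\bg}=\frac12\log\frac98>0 .
\]
Take $\eta=\chi/2$, with $\chi>0$ so small that the left-hand side
is positive and $\bg\ge\one/2$.

Fix $\tau>0$ and put $t=\tau/\eta$. Let $p(a)=(1+a)^{-\gamma}$ on
$[0,I_{\max}]$, where $\gamma=\chi/(1-\chi)$. Choose $L$ and then
$I_{\max}$ so large that $r_{\min}\le\tau$ and $r_{\max}>\tau+8t$.
Finally, choose a linear $\Phi$ with $\Gamma(t\bg)=0$.

Then $e(\bg)=t$, and $\bg$ is induced by $P$. Since
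$\Gamma(t\one/2)\le\Gamma(t\bg)=0$, we have $e^0\ge t/2=\tau/\chi$,
so (\ref{eq:threshold}) holds. Yet Lemma~\ref{lem:eq} gives
$e(\bg)>e^0$. In this game, no monotone matrix improves on neutral
mixing, and the perfectly disassortative matrix is strictly worse
than neutral mixing.

\section{Conclusion}\label{sec:concl}

When the optimal infection probability is convex over the relevant
risks, the marginal responses at one equilibrium decide whether
every shift of exposure toward larger degrees weakly raises the ARE.
This extends La's theorem beyond a neighborhood of the neutral graph
and identifies the hypothesis that it needs in the presence of
direct attacks. Under further shape conditions, the ARE is monotone
along the whole line from neutral to perfectly assortative mixing,
in a direction set by the effectiveness of the security measures.

Away from that line, we have compared mixing matrices only with
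neutral mixing. For effective measures, the comparison does not
cover all monotone matrices. Ranking two arbitrary joint degree
distributions remains open.

\end{document}
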